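# Power Mean Backups Procrastinate in Stochastic Continuous Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Power mean backups are used in Monte Carlo Tree Search (MCTS) as a compromise between averaging and maximizing. Stochastic-Power-HOOT carries them to continuous actions through Hierarchical Optimistic Optimization (HOO), which plays a new action at every visit until it meets its depth cap. We ask what this search optimizes, and how well an agent that follows it performs. With no cap, or with the prescribed tuning and a large enough logarithmic cap, the search converges to a time-inconsistent recursion: it chooses actions by their mean return and values them by the $L^p$ norm of that return. For discount factor $\gamma$ and exact leaf values, the worst-case loss of the replanning agent, as a fraction of the largest possible return, is exactly

$$
L(p,\gamma)=\begin{cases}\dfrac{\gamma}{1-\gamma}\,(p-1)\,p^{-p/(p-1)}, & 1<p\le 1/\gamma,\\[2mm] \gamma^{p/(p-1)}, & p\ge 1/\gamma.\end{cases}
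$$

A seven-state MDP comes arbitrarily close to this loss at all search depths $D\ge2$ simultaneously. For $p\ge1/\gamma$, the limiting agent there postpones the rewarding action forever and earns nothing. As the depth grows, the recommended action can follow an orbit of any Lipschitz map, including a chaotic one. We also give two repairs.

## 1 Introduction

The power mean entered MCTS to offset the downward bias that exploratory actions cause in an average (Dam et al., 2020). With finitely many actions, the power $p$ does not affect the limit, because each action is sampled many times before its mean is raised to the power $p$. Dam (2025) combined this backup with HOO to obtain Stochastic-Power-HOOT, and stated that it too converges to the optimal finite-horizon value.

However, HOO never repeats an action before reaching its depth cap. Until then the backup acts on single returns, and it cannot tell a good action from a lucky one. The selection rule meanwhile averages returns over cells, where luck cancels. Selection and backup therefore treat risk differently, and this paper determines the consequences.

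Our contributions are:

- *The limit of the search.* We identify the recursion that the search solves and prove almost sure convergence, with a polynomial rate under the prescribed tuning (Theorem 2). For $p>1$ the limit is in general not the value stated by Dam (2025).
- *The exact price of replanning.* We compute the worst-case loss, which has a transition at $p=1/\gamma$ (Theorem 3). For $p=2$ and $\gamma=0.99$, the values used in the experiments of Dam (2025), it is $98.01\%$ of the largest possible return.
- *Arbitrary dynamics in depth.* Zero-mean reward noise alone can make the recommendation follow any Lipschitz dynamical system (Theorem 4).
- *Two repairs.* Matching selection to the backup makes the worst-case loss independent of $\gamma$. Pooling returns before the backup restores consistency for every $p$ (Theorem 5).

## 2 Related Works

HOO is due to Bubeck et al. (2011), and Mansley et al. (2011) placed it inside MCTS. Mao et al. (2020) added a polynomial bonus and a depth cap, and Dam (2025) added power means and stochastic transitions. For finite action sets, power mean search converges to the correct value at rate $n^{-1/2}$ on trees (Dam et al., 2024) and on depth-augmented graphs (Tran et al., 2026). Those results are unaffected by ours. Recent planners are risk-sensitive by design (Santos et al., 2026; Trinh et al., 2026). Our first repair follows Santos et al. in using one risk criterion for both selection and backup.

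Optimism from convex aggregation of noisy values is familiar from the optimizer's curse (Smith and Winkler, 2006) and from control as inference (Levine, 2018). Nested certainty equivalents go back to Kreps and Porteus (1978) and Epstein and Zin (1989), where the agent maximizes the same quantity that it backs up. Oscillation under greedy selection is known in distributional and approximate dynamic programming (Bellemare et al., 2017; Young and Sutton, 2020).

Our worst case resembles the procrastination of present-biased agents (O'Donoghue and Rabin, 2001), although our discounting is geometric. Theorem 4 is in the spirit of Boldrin and Montrucchio (1986), who realize arbitrary smooth maps as optimal policies. In our construction the optimal policy is constant, and the dynamics belong to the planner. We know of no earlier work that identifies the limit in Theorem 2 or its loss.

## 3 Setup and Notations

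The state space $S$ is finite, the action space is $A=[0,1]^m$, and $\gamma\in(0,1)$. Given $(s,x)$, a simulator draws a reward and a next state $(r,s')\in[0,1]\times S$. We write $\mathbb E_{s,x}$ for the expectation over this draw. Values are normalized to $[0,1]$:

$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t,\qquad V^*=\sup_\pi V^\pi .$$

The search has depth $D$ and a leaf evaluator $V_0:S\to[0,1]$. Its intended target is $\widetilde V_D$, where $\widetilde V_0=V_0$ and $\widetilde V_k(s)=\sup_x\mathbb E_{s,x}[(1-\gamma)r+\gamma\widetilde V_{k-1}(s')]$.

A backup is described by a $C^1$, increasing, strictly convex function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. Let $g=\phi^{-1}$. The power mean is $\phi(y)=y^p$. A power mean applied after adding an offset $\tau$ to all rewards is $\phi(y)\propto(y+\tau)^p-\tau^p$.

## 4 Background Material

**Hierarchical Optimistic Optimization.** The action space is recursively bisected into boxes, called cells. A HOO agent stores a finite subtree of cells, initially only the root. In each round it descends to the child with the larger $B$-value until it meets an unstored cell. It stores that cell and plays a previously unplayed action in it. Ties and new actions are handled by any fixed rule.

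After $t$ rounds, let $T_c$ count the rounds whose path contained the cell $c$, and let $\widehat f_c$ be their mean payoff. For a stored cell of depth $h$ with children $c_1,c_2$,

$$U_c=\widehat f_c+\Gamma_t(T_c)+\nu\rho^h,\qquad \Gamma_t(T)=Ct^\theta T^{-\eta},\qquad B_c=\min\{U_c,\max(B_{c_1},B_{c_2})\}.$$

Unstored cells have $B_c=\infty$. Throughout, $C,\nu>0$, $\rho\in(0,1)$ and $0<\theta<\eta\le\frac12$. With a depth cap $\bar H$, a descent that would pass depth $\bar H$ replays the action of its depth-$\bar H$ cell.

**Stochastic-Power-HOOT.** Each node $(s,k)$, with $k\ge1$ steps remaining, has its own HOO agent with exponents $\theta_k,\eta_k$. The search runs $n$ trajectories from $(s_0,D)$ and updates each from the leaf upward. The agent at $(s,k)$ receives the return

$$Y=(1-\gamma)r+\gamma\widehat V(s',k-1),\qquad \widehat V(\cdot,0)=V_0 .$$

If action $x$ was played $T_x$ times in the first $t$ visits, with mean return $\widehat Q_x$, then

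$$\phi\big(\widehat V_t(s,k)\big)=\sum_x\frac{T_x}{t}\,\phi(\widehat Q_x).\tag{1}$$

**Remark 1 (Conventions).** Each agent follows Algorithms 3 and 4 of Dam (2025), on which the analysis there rests. Algorithm 1 of that paper, as printed, differs from them in three ways: it passes the node value to HOO in place of the return, uses the global round number, and has a smoothness term that does not vary with $h$. As in Algorithm 1, we make no forced initial pass over all cells.

**Acting.** At every real step, the agent runs a fresh search from its current state and executes a uniformly chosen one of the $n$ root actions. This standard HOO recommendation defines a stationary policy $\pi_n$. We do not maximize $\widehat Q_x$, since with one sample per action that picks the luckiest return, even for $p=1$.

## 5 The Limiting Recursion

Set $W_0=V_0$. For $k\ge1$, let $Z=(1-\gamma)r+\gamma W_{k-1}(s')$ and define

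$$f_{s,k}(x)=\mathbb E_{s,x}Z,\qquad \mu_{s,k}(x)=\mathbb E_{s,x}\phi(Z),$$

$$W_k(s)=g\big(\mu_{s,k}(x^*)\big),\qquad x^*\in\arg\max f_{s,k}.\tag{2}$$

For the power mean, $x^*$ maximizes $\mathbb EZ$ and the node reports $\|Z\|_p$.

**Example.** Take $p=2$, $\gamma=0.99$ and $V_0=V^*$. At a state $s$, the agent can wait with reward zero, or take a lottery whose total value is $1$ with probability $0.97$ and $0$ otherwise. Recursion (2) gives:

| $k$ | Mean of lottery | Mean of waiting | Choice | $W_k(s)$ |
|---|---|---|---|---|
| 1 | 0.97 | 0.9603 | lottery | 0.9849 |
| 2 | 0.97 | 0.9750 | wait | 0.9750 |
| 3 | 0.97 | 0.9653 | lottery | 0.9849 |
| 4 | 0.97 | 0.9750 | wait | 0.9750 |

A lottery taken now is judged by its mean, while a lottery taken one step later is judged by its $L^2$ norm. At any even depth, the agent therefore plans to take the lottery at the next step. It then replans and waits again.

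## 6 Theoretical Analysis

We first study one HOO agent whose payoffs drift, and then apply the result level by level. All proofs are in the appendix.

### 6.1 Framework

Let $f:A\to[0,1]$ have supremum $f^*$. A cell of depth $h$ is *good* if $\sup_cf\ge f^*-2\nu\rho^h$, and *bad* otherwise. Fix $d'>0$. We call $f$ *regular* if:

- it attains its supremum;
- it varies by at most $\nu\rho^h$ on each cell of depth $h$;
- the number $N_h$ of good cells of depth at most $h$ is $O(\rho^{-d'h})$.

The *standard partition* halves the coordinates cyclically and uses $\rho=2^{-1/m}$, $\nu=4$ and $d'=m$. For it, every function that is $2$-Lipschitz in the sup norm is regular. All our examples use this partition.

**Assumption 1.** Every $f_{s,k}$ is regular.

**Assumption 2.** For every $(s,k)$ there are a maximizer $x^*$ of $f_{s,k}$ and a constant $c_0$ such that, for all $x$,

$$|\mu_{s,k}(x)-\mu_{s,k}(x^*)|\le c_0\sqrt{f^*_{s,k}-f_{s,k}(x)} .$$

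Assumption 2 makes (2) independent of the choice of maximizer. It holds whenever $\mu_{s,k}$ is Lipschitz and $f_{s,k}$ falls at least quadratically away from $x^*$.

### 6.2 Non-stationary HOO

An uncapped agent plays $X_1,X_2,\dots$ and observes $Y_1,Y_2,\dots$. Suppose there are adapted variables $Z_j\in[0,1]$ whose conditional mean, given the past and the selection in round $j$, is $f(X_j)$. Suppose also that

$$\sum_{j\in J}|Y_j-Z_j|\le|J|\,a(|J|)\quad\text{for every finite set }J,\tag{3}$$

for a possibly random function with $a(T)\to0$. Put

$$R_t=\frac1t\sum_{j\le t}\big(f^*-f(X_j)\big),\qquad \xi=\frac{1-\theta/\eta}{1+d'+1/\eta}.$$

Constants in almost sure bounds may be random.

**Theorem 1 (Regret and Height).** *Let $f$ be regular. Almost surely, $R_t\to0$. If $a(T)=O(T^{-\eta})$, then also $R_t=O(t^{-\xi})$, and the height $H_t$ of the stored tree satisfies*

$$\limsup_{t\to\infty}\frac{H_t}{\log_2t}\le1+\frac{\eta-\theta}{\log_2(1/\rho)} .$$

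**Attribution.** The regret argument follows Bubeck et al. (2011), and $\xi$ is the exponent of Mao et al. (2020). The height bound is the additional ingredient that lets us treat capped agents.

### 6.3 Monte Carlo Tree Search Analysis

Let $\xi_k$ be the value of $\xi$ at $(\theta_k,\eta_k)$. All remaining theorems hold in each of two regimes.

- **(U)** There is no cap, and the exponents are arbitrary.
- **(C)** The exponents satisfy $\eta_{k+1}\le\xi_k/2$, and $\bar H\ge\lambda\log_2n$ for a fixed $\lambda>1+\max_k(\eta_k-\theta_k)/\log_2(1/\rho)$.

In almost sure statements, runs with different budgets $n$ share their randomness.

**Theorem 2 (Limit of the Search).** *Under Assumptions 1 and 2, almost surely $\widehat V_n(s_0,D)\to W_D(s_0)$, and the root's average regret for $f_{s_0,D}$ tends to zero. In regime (C),*

$$|\widehat V_n(s_0,D)-W_D(s_0)|=O(n^{-\xi_D/2}).$$

**Remark 2 (Comparison with Dam, 2025).** In that paper's notation, $\theta=b/\beta$ and $\eta=\alpha/\beta$. Its Table 1 gives $\theta_k\ge\eta_k/2$ and

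$$\eta_{k+1}=\xi_k\,\frac{b-3}{2(b-1)}<\frac{\xi_k}{2},$$

so its tuning meets the exponent condition in (C).

Its hypothesis on the cap, $\rho^{\bar H}<n^{-\alpha/\beta}$, is only a lower bound, so it always admits the caps in (C). Sometimes it admits no others. For the standard partition with $m\ge5$ and $\eta_1=\frac12$, it forces $\bar H>\frac m2\log_2n$, and $\frac m2>1+\frac m4$.

For such caps, the convergence to $\widetilde V_D$ stated in Theorem 4 of that paper fails when $p>1$. For instance, let $D=1$ and $V_0=0$, and let every reward be a fair coin flip. The limit is then $(1-\gamma)2^{-1/p}$, while the target is $(1-\gamma)/2$. The proof there treats the number of arms as a constant, whereas the hypothesis on the cap makes it grow with $n$.

### 6.4 The Price of Replanning

Let $v^\dagger\in(0,1)$ maximize $g(v)-v$, and let $v_\gamma$ be the largest solution of $v=\gamma g(v)$ in $[0,1]$. Define

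$$v^\circ=\max\{v^\dagger,v_\gamma\},\qquad L=\frac{\gamma}{1-\gamma}\big(g(v^\circ)-v^\circ\big).$$

For the power mean, $v^\dagger=p^{-p/(p-1)}$ and $v_\gamma=\gamma^{p/(p-1)}$. Thus $L$ is the function $L(p,\gamma)$ in the abstract, and $v_\gamma\ge v^\dagger$ exactly when $p\ge1/\gamma$.

**Theorem 3 (Exact Worst-Case Loss).**

1. *Under Assumptions 1 and 2,*
$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_\infty\le L+\frac{2\gamma^D}{1-\gamma}\|V_0-V^*\|_\infty .$$
2. *For every $\varepsilon>0$ there is a seven-state MDP, satisfying both assumptions with $V_0=V^*$, and a state $s_0$ such that*
$$\lim_{n\to\infty}\big(V^*(s_0)-V^{\pi_n}(s_0)\big)\ge L-\varepsilon\qquad\text{for every }D\ge2 .$$
*If $v_\gamma\ge v^\dagger$, then in this MDP $V^{\pi_n}(s_0)\to0$ for every $D\ge2$.*

**Intuition.** The lower bound uses two versions of the example in Section 5 with opposite parities. At any depth, the agent walks to the one where it expects to gamble next. On arrival it replans and waits.

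### 6.5 Dependence on the Search Depth

Recursion (2) need not be a contraction. With continuous actions, its behavior can be far more complicated than a cycle.

**Theorem 4 (Arbitrary Dynamics).** *Fix $\gamma$ and $\phi$. For every Lipschitz map $G:A\to A$ there is an MDP with $m+1$ states, satisfying both assumptions with $V_0=V^*$, with the following property. At every non-absorbing state and for every $D\ge1$, the recommended action converges in probability to the iterate $G^{D-1}(0)$.*

*The transitions and mean rewards do not depend on $G$, and the unique optimal action at these states is $0$.*

For example, take $m=1$. Let $G$ be an affine copy of the logistic map $y\mapsto4y(1-y)$ on $[\frac12,1]$, and let $G(0)$ be a point with a dense orbit. The limiting recommendations for $D=2,3,\dots$ are then dense in $[\frac12,1]$.

### 6.6 Two Repairs

*Matched selection* passes $\phi(Y)$ to HOO in place of $Y$, and keeps the backup (1). Its target is given by $\overline W_0=V_0$ and

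$$\phi(\overline W_k(s))=\max_x\mathbb E_{s,x}\,\phi\big((1-\gamma)r+\gamma\overline W_{k-1}(s')\big).$$

*Pooled backup* keeps the selection rule. After $t$ visits, it groups the visits by the cell of depth $\lfloor\frac14\log_2t\rfloor$ on their path, with shorter paths forming singletons. It then applies (1) to groups in place of actions.

**Theorem 5 (Repairs).** *In each part, assume that the functions maximized in the target recursion are regular.*

1. *With matched selection, $\widehat V_n(s_0,D)\to\overline W_D(s_0)$ almost surely. If $V_0=V^*$, then $\liminf_nV^{\pi_n}\ge\phi(V^*)$, and the worst-case limiting loss is exactly $\max_v(v-\phi(v))$.*
2. *With pooled backup, $\widehat V_n(s_0,D)\to\widetilde V_D(s_0)$ almost surely. In regime (C), the error is $O(n^{-\xi_D})$.*

**Practical Implications.** For $p=2$, consistent risk seeking costs at most $1/4$, while the mismatch costs $\gamma^2$ whenever $\gamma\ge\frac12$. Reward offsets also matter, although they preserve optimal policies. For a large offset $\tau$,

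$$y-\phi(y)=\frac{p-1}{2\tau}\,y(1-y)+O(\tau^{-2}),\qquad\text{so}\qquad L\sim\frac{\gamma(p-1)}{8(1-\gamma)\tau}.$$

The offset needed for a given loss thus grows with the effective horizon.

## 7 Conclusion

When actions are not repeated, the power mean acts as a preference for risk that the selection rule does not share. We identified the resulting recursion and its exact worst-case loss. More simulations, deeper search and exact leaf values do not remove this loss. Our results are asymptotic, and they do not cover caps small enough that actions are replayed often.

## A Outline

Section B contains two supporting lemmas. Sections C to G prove Theorems 1 to 5, in order.

## B Supporting Lemmas

**Lemma 1.** *In the setting of Section 6.2, let $\bar f_c$ be the mean of $f(X_j)$ over the rounds through $c$. Almost surely, the following hold for all stored cells $c$ other than the root.*

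1. *There is a finite $K$ such that, after any number $t$ of rounds,*
$$\Big|\sum_{j\text{ through }c}\big(Z_j-f(X_j)\big)\Big|\le K\sqrt{T_c\log(et)} .$$
2. *For all $\varepsilon,\delta>0$ there is $t_0$ such that, for $t\ge t_0$,*
$$|\widehat f_c-\bar f_c|\le\varepsilon+\delta\,\Gamma_t(T_c).\tag{4}$$
*If $a(T)=O(T^{-\eta})$, one may take $\varepsilon=0$.*

*Proof.* Let $M_{i,T}$ be the sum of $Z_j-f(X_j)$ over the first $T$ rounds through the cell stored in round $i$, or over all such rounds if there are fewer. Whether a round passes through this cell is decided before its payoff is drawn. The Azuma–Hoeffding inequality therefore gives

$$\mathbb P\Big(|M_{i,T}|>\sqrt{T\log(eiT)}\Big)\le2(eiT)^{-2}.$$

This is summable over $(i,T)$. Since $i,T_c\le t$, part 1 follows from the Borel–Cantelli lemma.

By (3), $|\widehat f_c-\bar f_c|\le K\sqrt{\log(et)/T_c}+a(T_c)$. The first term is $o(1)\,\Gamma_t(T_c)$ uniformly in $c$, because $\theta>0$ and $\eta\le\frac12$. The same holds for the second term if $a(T)=O(T^{-\eta})$. In general, $a(T)\le\varepsilon$ for all but finitely many $T$, and $\Gamma_t(T)\to\infty$ for each of those. ∎

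**Lemma 2.** *Let $\varepsilon_0=\|V_0-V^*\|_\infty$. For every $k\ge0$,*

$$W_k\ge V^*-\gamma^k\varepsilon_0,\qquad\phi(W_k)\le V^*+\gamma^k\varepsilon_0 .$$

*For $k\ge1$, also $f^*_{s,k}\ge V^*(s)-\gamma^k\varepsilon_0$.*

*Proof.* The case $k=0$ holds because $\phi(y)\le y$. For $k\ge1$, Jensen's inequality, induction and the Bellman equation give $W_k(s)\ge f^*_{s,k}\ge V^*(s)-\gamma^k\varepsilon_0$. By convexity and induction,

$$\phi(W_k(s))\le\mathbb E_{s,x^*}\big[(1-\gamma)\phi(r)+\gamma\phi(W_{k-1}(s'))\big]\le\mathbb E_{s,x^*}\big[(1-\gamma)r+\gamma V^*(s')\big]+\gamma^k\varepsilon_0 .$$

The last expectation is at most $V^*(s)$. ∎

## C Convergence in Non-stationary Bandits

*Proof of Theorem 1.*

**Optimism.** Fix $h\ge1$. Apply (4) with $\delta=\frac12$ and $\varepsilon\le\nu\rho^h/4$, and let $t\ge t_0$. Fix a maximizer of $f$. Every stored cell below the root that contains it has $U_c\ge f^*-\varepsilon$. By backward induction, the depth-one cell containing it has $B_c\ge f^*-\varepsilon$.

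Along the selected path, $B$-values do not decrease, and $U_c\ge B_c$. Hence every stored cell below the root on the path of round $t+1$ has $U_c\ge f^*-\varepsilon$.

**Visits to bad cells.** Suppose that this path contains a stored bad cell of depth $l\le h$. Then

$$f^*-\varepsilon\le U_c\le f^*-\nu\rho^l+\varepsilon+\tfrac32\Gamma_t(T_c),$$

so $\Gamma_t(T_c)\ge\nu\rho^h/3$. Apply this to the last visit of a cell. After $t$ rounds, every bad cell of depth at most $h$ has

$$T_c\le u_t:=t_0+1+\big(3Ct^\theta/(\nu\rho^h)\big)^{1/\eta}.$$

**Regret.** Every round is of at least one of three kinds.

- It passes through a good cell of depth $h$. Its regret is then at most $3\nu\rho^h$.
- It ends at a good cell of depth less than $h$. There are at most $N_h$ such rounds.
- It passes through a bad cell of depth at most $h$ with a good parent. There are at most $2N_h$ such cells.

Therefore

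$$R_t\le3\nu\rho^h+\frac{N_h(1+2u_t)}{t}.$$

Since $\theta<\eta$, letting $t\to\infty$ and then $h\to\infty$ gives $R_t\to0$.

From now on assume $a(T)=O(T^{-\eta})$. We take $\varepsilon=0$, so $t_0$ does not depend on $h$, and

$$R_t=O\big(\rho^h+\rho^{-(d'+1/\eta)h}\,t^{\theta/\eta-1}\big).$$

Choosing $\rho^h\asymp t^{-\xi}$ gives $R_t=O(t^{-\xi})$.

**Deep siblings are balanced.** Fix $\delta\in(0,\frac12)$, and take $t_0\ge1$ from (4) with $\varepsilon=0$. Put $q=\big(\frac{1+2\delta}{1-\delta}\big)^{1/\eta}$. Let $h_n$ be the least $h\ge1$ with $2\nu\rho^h\le\delta Cn^{\theta-\eta}$. Then $2\nu\rho^h\le\delta\,\Gamma_t(T)$ whenever $h\ge h_n$ and $1\le T\le t\le n$.

Let $c$ have depth $h\ge h_n$, and let its children $c_1,c_2$ have counts $T_1,T_2$ after round $t\in[t_0,n]$. Suppose that round $t+1$ moves from $c$ to $c_1$ and that $T_1\ge1$. Then

$$B_{c_2}\le B_{c_1}\le U_{c_1}\le\inf_cf+(1+2\delta)\Gamma_t(T_1).$$

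In particular, $c_2$ is stored. Every stored cell in the subtree of $c_2$ has count at most $T_2$, so its $U$-value is at least $\inf_cf+(1-\delta)\Gamma_t(T_2)$. The same lower bound then holds for $B_{c_2}$. Comparing the two bounds gives $T_1\le qT_2$.

**Height.** Apply this to the last visit of $c_1$. After $n$ rounds, either $T_1\le t_0$ or $T_1-1\le qT_2$. Since $T_c=1+T_1+T_2$,

$$T_1\le\max\Big\{t_0,\ \frac{q}{1+q}\,T_c\Big\}.$$

Counts also decrease strictly along every stored branch below the root. Hence

$$H_n\le h_n+\Big\lceil\frac{\log n}{\log(1+1/q)}\Big\rceil+t_0 .$$

Divide by $\log_2n$ and let $n\to\infty$. Then let $\delta\to0$, so that $q\to1$. ∎

## D Convergence in Monte Carlo Tree Search

*Proof of Theorem 2.* We first study a single infinite run with no cap.

**Induction hypothesis.** Let $e_k(i)$ be the supremum of $|\widehat V_t(s,k)-W_k(s)|$ over all states $s$ and all visit counts $t\ge i$ that $(s,k)$ reaches. The supremum of the empty set is zero. We show that almost surely $e_k(i)\to0$, and that $e_k(i)=O(i^{-\xi_k/2})$ under the exponent condition in (C). We have $e_0=0$. Nodes visited finitely often do not affect these claims, so fix a node $(s,k)$ visited infinitely often.

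**Drift.** At its $j$-th visit, put $Z_j=(1-\gamma)r_j+\gamma W_{k-1}(s'_j)$. This has conditional mean $f_{s,k}(X_j)$. Visits that move to the same child read that child's estimate at distinct visit counts. Since $e_{k-1}$ is nonincreasing, (3) holds with

$$a(T)=\frac{|S|}{T}\sum_{i\le T}e_{k-1}(i)\longrightarrow0 .$$

Under the exponent condition, $e_{k-1}(i)=O(i^{-\eta_k})$, and hence $a(T)=O(T^{-\eta_k})$. Theorem 1 therefore applies.

**Backup.** No action is repeated, so (1) reads $\phi(\widehat V_t)=\frac1t\sum_{j\le t}\phi(Y_j)$. The function $\phi$ is $\phi'(1)$-Lipschitz, and the variables $\phi(Z_j)-\mu_{s,k}(X_j)$ are bounded martingale differences. Combining (3), the Azuma–Hoeffding inequality, Assumption 2 and the concavity of the square root gives, almost surely,

$$\big|\phi(\widehat V_t)-\phi(W_k(s))\big|\le\phi'(1)\,a(t)+O\Big(\sqrt{\log(et)/t}\Big)+c_0\sqrt{R_t}.\tag{5}$$

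The right side tends to zero. Under the exponent condition it is $O(t^{-\xi_k/2})$, because $\xi_k<\eta_k\le\frac12$.

If $W_k(s)>0$, then $g$ is Lipschitz near $\phi(W_k(s))$, and the claims follow. If $W_k(s)=0$, then $f_{s,k}\equiv0$. In that case, almost surely every sampled reward is zero and every sampled successor has $W_{k-1}=0$. By induction on $k$, the estimate at such a node is exactly zero. This completes the induction.

**The cap.** In regime (C), Theorem 1 shows that almost surely, for all large $n$, each of the finitely many HOO trees has height below $\lambda\log_2n$ after $n$ trajectories. For those $n$, the capped run coincides with the uncapped run. ∎

## E The Worst-Case Loss

*Proof of Theorem 3.* Define

$$r^\circ=\frac{v^\circ-\gamma g(v^\circ)}{1-\gamma}=v^\circ-L,\qquad\kappa=\gamma g'(v^\circ).$$

The function $v-\gamma g(v)$ is positive at $1$ and has no zero above $v_\gamma$. Hence $0\le r^\circ<v^\circ<1$. Since $g$ is concave and $g'(v^\dagger)=1$, we have $0<\kappa\le\gamma$. Moreover, $\kappa=\gamma$ if $v^\circ=v^\dagger$, and $r^\circ=0$ if $v^\circ=v_\gamma$.

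**Upper bound.** By Theorem 2 and bounded convergence, there are $\varepsilon_n\to0$ such that, for all $s$,

$$f^*_{s,D}\le\mathbb E_{s,\pi_n}\big[(1-\gamma)r+\gamma W_{D-1}(s')\big]+\varepsilon_n .$$

The concave function $g$ lies below its tangent at $v^\circ$. Evaluating at $\phi(W_{D-1})$ and using Lemma 2 gives

$$\gamma W_{D-1}\le v^\circ-(1-\gamma)r^\circ+\kappa(V^*-v^\circ)+\gamma^D\varepsilon_0 .$$

Lemma 2 also bounds $f^*_{s,D}$ from below. With $\varepsilon'=\varepsilon_n+2\gamma^D\varepsilon_0$, we obtain

$$V^*(s)-v^\circ\le\mathbb E_{s,\pi_n}\big[(1-\gamma)(r-r^\circ)+\kappa(V^*(s')-v^\circ)\big]+\varepsilon'.$$

Iterating along the trajectory of $\pi_n$ yields

$$V^*(s)-v^\circ\le(1-\gamma)\sum_{t\ge0}\kappa^t\,\mathbb E[r_t-r^\circ]+\frac{\varepsilon'}{1-\gamma}.$$

If $\kappa=\gamma$, the first term on the right equals $V^{\pi_n}(s)-r^\circ$. This case is the usual greedy-policy argument (Singh and Yee, 1994). Otherwise $r^\circ=0$, and the first term is at most $V^{\pi_n}(s)$ because rewards are nonnegative. In both cases,

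$$V^*(s)-V^{\pi_n}(s)\le v^\circ-r^\circ+\frac{\varepsilon'}{1-\gamma}.$$

This proves part 1.

**Constants for the lower bound.** Let $\omega(y)=(1-\gamma)r^\circ+\gamma y$, and write $\omega^2=\omega\circ\omega$. Then $\omega(y)<y$ for $y>r^\circ$. The function $\omega(g(v))-v$ vanishes at $v^\circ$, with derivative $\kappa-1<0$. Also $\omega^2(g(v^\circ))=\omega(v^\circ)<v^\circ$. So we can choose $v$ slightly below $v^\circ$ such that

$$v>\max\{r^\circ,v^\circ-\varepsilon\},\qquad\omega^2(g(v))<v<\omega(g(v)).$$

For $\delta\in(0,1)$, put

$$z=v+(1-v)\gamma g(\delta),\qquad M=g\big(v+(1-v)\phi(\gamma g(\delta))\big).$$

As $\delta\to0$, we have $z\to v$ and $M\to g(v)$. Fix $\delta$ so small that

$$\max\{\omega^2(g(v)),\omega^2(M)\}<v<z<\min\{\omega(g(v)),\omega(M)\}.\tag{6}$$

Since $g(\delta)>\delta$, we can pick $y$ with $v+(1-v)\gamma\delta<y<z$.

**The MDP.** Three absorbing states pay rewards $0$, $1$ and $y$ forever. We use four kinds of move.

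- *Lottery$(q)$:* with probability $q$, receive $1$ and enter the state paying $1$. Otherwise receive $0$ and enter the state paying $0$.
- *Sure:* receive $y$ and enter the state paying $y$.
- *Ticket:* the same as Lottery$(v)$, except that a loss leads to the state $u$.
- *Go$(s)$:* receive $r^\circ$ and move to $s$.

| State | Moves |
|---|---|
| $u$ | Lottery$(\delta)$ |
| $s_1$ | Lottery$(v)$, Go$(s_1)$ |
| $s_2$ | Sure, Ticket, Go$(s_2)$ |
| $s_0$ | Sure, Go$(s_1)$, Go$(s_2)$ |

At a state with several moves, place them at equally spaced values of the first action coordinate, including $0$ and $1$. Intermediate actions randomize between the two neighboring moves with linear weights. Every $f_{s,k}$ is then $2$-Lipschitz, so Assumption 1 holds.

We show below that the best move is unique at each $(s,k)$. If it leads by $\Delta>0$, then action $x$ uses another move with probability at most $(f^*_{s,k}-f_{s,k}(x))/\Delta$. This gives Assumption 2. With Theorem 2, it also shows that $\pi_n$ uses the best move with probability tending to one.

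The optimal values are $V^*(u)=\delta$, $V^*(s_1)=v$ and $V^*(s_2)=V^*(s_0)=y$.

**Solving the recursion.** The absorbing states keep their values, and $W_k(u)=g(\delta)$ for $k\ge1$.

At $s_1$, the lottery is best for $k=1$, so $W_1(s_1)=g(v)$. By (6), the choices then alternate. For even $k$, the best move is Go$(s_1)$ and $W_k(s_1)=\omega(g(v))$. For odd $k$, it is the lottery and $W_k(s_1)=g(v)$.

At $s_2$, Sure is best for $k=1$, so $W_1(s_2)=y$. For $k\ge2$, Ticket has mean $z>y$ and backed-up value $M$. It is best for $k=2$ because $\omega(y)<y$. By (6), the choices again alternate. For even $k$, the best move is Ticket and $W_k(s_2)=M$. For odd $k\ge3$, it is Go$(s_2)$ and $W_k(s_2)=\omega(M)$.

At $s_0$, Sure is best for $k=1$. For even $k$, Go$(s_1)$ has return $\omega(g(v))>z$. For odd $k\ge3$, Go$(s_2)$ has return $\omega(M)>z$. In either case, each competing move has return $y$, $\omega(y)$, $\omega^2(g(v))$ or $\omega^2(M)$, and all of these are below $z$.

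**The executed policy.** For even $D$, the limiting policy moves from $s_0$ to $s_1$ and stays there. For odd $D\ge3$, it moves to $s_2$ and stays there. It earns $r^\circ$ at every step, so $V^{\pi_n}(s_0)\to r^\circ$. The limiting loss is $y-r^\circ>L-\varepsilon$. Finally, $r^\circ=0$ when $v_\gamma\ge v^\dagger$. ∎

## F Arbitrary Dynamics

*Proof of Theorem 4.*

**Transitions and mean rewards.** The states are $1,\dots,m$ and an absorbing state $\bot$ with reward $\frac12$. Let $\Lambda=1/(1-\gamma)$, and let $\delta>0$ be small. From state $i$, action $x$ leads to state $j$ with probability $x_j/m$, and to $\bot$ with the remaining probability. The reward is $\bar r(x)\pm\sigma_i(x)$ with an independent fair sign, where

$$\bar r(x)=\frac12-\frac{\gamma\delta}{(1-\gamma)m}\sum_j\Big(\Lambda x_j+\frac{x_j^2}{2}\Big).$$

We will choose $\sigma_i(x)\in(0,\frac14)$, so rewards lie in $[0,1]$ for small $\delta$. Since $\bar r(x)<\frac12$ unless $x=0$, we have $V^*\equiv\frac12$, and $0$ is the unique optimal action.

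For $z\in A$, define $w^z(j)=\frac12+\delta(\Lambda+z_j)$ and $w^z(\bot)=\frac12$. With continuation value $w^z$, the mean return of action $x$ is

$$\frac12+\frac{\gamma\delta}{2m}\big(\|z\|_2^2-\|x-z\|_2^2\big).\tag{7}$$

Its unique maximizer is $x=z$.

**Choosing the noise.** With $s'$ drawn under action $x$, put

$$F(x,\sigma)=\mathbb E\,\phi\big((1-\gamma)(\bar r(x)\pm\sigma)+\gamma w^x(s')\big).$$

This function is $C^1$. Strict convexity of $\phi$ gives $\partial_\sigma F>0$ for $\sigma>0$.

At $\sigma=0$, the argument of $\phi$ is at most $\frac12+\gamma\delta(\Lambda+1)$, which is less than $\frac12+\delta\Lambda$. As $\delta\to0$, uniformly in $x$,

$$F(x,\tfrac14)\to\tfrac12\phi\big(\tfrac12+\tfrac{1-\gamma}{4}\big)+\tfrac12\phi\big(\tfrac12-\tfrac{1-\gamma}{4}\big)>\phi(\tfrac12).$$

Hence, for small $\delta$ and every $(x,y)\in A\times[0,1]$, the equation

$$F(x,\sigma)=\phi\big(\tfrac12+\delta(\Lambda+y)\big)$$

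has a unique solution $\sigma(x,y)\in(0,\frac14)$. By the implicit function theorem and compactness, it is Lipschitz. Set $\sigma_i(x)=\sigma(x,G_i(x))$. Only this last step involves $G$.

**The orbit.** At $k=1$ the maximizer is $0$. This action leads surely to $\bot$, where $V^*$ and $w^0$ agree, so $W_1=w^{G(0)}$. If $W_k=w^z$, then by (7) the maximizer at level $k+1$ is $z$, and the choice of noise gives $W_{k+1}=w^{G(z)}$. Thus the maximizer at level $D$ is $G^{D-1}(0)$.

For small $\delta$, every $f_{i,k}$ is $2$-Lipschitz and falls at least quadratically away from its maximizer. Every $\mu_{i,k}$ is Lipschitz, and both functions are constant at $\bot$. Both assumptions therefore hold. By Theorem 2 the root regret vanishes, so the recommendation converges in probability to the maximizer. ∎

## G The Repairs

*Proof of Theorem 5.*

**Convergence with matched selection.** Repeat Section D with $\overline W$ in place of $W$. Apply Theorem 1 to the payoffs $\phi(Y_j)$ and the variables $\phi(Z_j)$, for which (3) holds with $\phi'(1)a(T)$. The agent now maximizes the mean of $\phi(Z_j)$, so (5) holds with $R_t$ in place of $c_0\sqrt{R_t}$. The rest of Section D is unchanged.

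**Loss with matched selection.** Let $V_0=V^*$. Jensen's inequality gives $\overline W_1\ge\overline W_0$. The recursion is monotone, so $\overline W_D\ge\overline W_{D-1}\ge V^*$. By vanishing regret and convexity, there are $\varepsilon_n\to0$ with

$$\phi(\overline W_D(s))\le\mathbb E_{s,\pi_n}\big[(1-\gamma)r+\gamma\phi(\overline W_D(s'))\big]+\varepsilon_n .$$

Iterating gives

$$\phi(V^*)\le\phi(\overline W_D)\le V^{\pi_n}+\frac{\varepsilon_n}{1-\gamma}.$$

For sharpness, take $v\in(0,1)$ and a small $\varepsilon>0$. Offer a choice between a sure value $v$ and Lottery$(\phi(v)+\varepsilon)$, embedded in $A$ as in Section E. The limiting agent takes the lottery and loses $v-\phi(v)-\varepsilon$.

**Pooled backup.** Repeat Section D with $\widetilde V$ in place of $W$, so that $f^*=\widetilde V_k(s)$. After $t$ visits there are at most $t^{1/4}$ cell groups and at most $t^{1/4}$ shorter paths. Let $\bar Y_J$ be the mean return of group $J$. By (3), part 1 of Lemma 1 and the Cauchy–Schwarz inequality,

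$$\sum_J\frac{|J|}{t}\,|\bar Y_J-f^*|\le a(t)+R_t+O\big(t^{-3/8}\sqrt{\log(et)}\big).$$

Multiplying by $\phi'(1)$ bounds $|\phi(\widehat V_t)-\phi(f^*)|$, and this replaces (5). The bound tends to zero. In regime (C) it is $O(t^{-\xi_k})$, because $\xi_k<\min\{\eta_k,\frac13\}$. The remaining steps of Section D apply without change. ∎
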